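# A Particle Algorithm for Linear Bandits with Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling for a $d$-dimensional linear bandit stores a $d\times d$ matrix. On general action sets, its particle approximations are known to have $\sqrt T$ regret only when the number of particles grows with $d$ and with the horizon $T$. We show that a fixed number of vectors is enough. Our algorithm, MPS, acts greedily for one of two mirrored particles, moves them by jittering and selection, and estimates the parameter by averaging their trajectory. A round costs $O(d)$ operations and at most five linear optimizations. For i.i.d. action sets of any size and shape the regret is $\tilde O(d^{5/4}\sqrt T)$, below the $\tilde O(d^{3/2}\sqrt T)$ bound for linear Thompson sampling. No eigenvalue, curvature or low rank condition is needed. For a fixed action set, additional particle moves give the minimax rate $\tilde O(d\sqrt T)$, still in $O(d)$ memory.

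## 1 Introduction

### 1.1 Set-up and problem formulation

Let $(\mathcal A_t)_{t\ge1}$ be i.i.d. random compact subsets of the unit ball of $\mathbb R^d$. A fixed action set is a special case. In round $t$ a learner chooses $A_t\in\mathcal A_t$ and receives a reward $Y_t$ with mean $\langle A_t,\theta_\star\rangle$, where $\theta_\star$ is unknown. Its regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big\{\max_{a\in\mathcal A_t}\langle a,\theta_\star\rangle-\langle A_t,\theta_\star\rangle\Big\}.$$

The sets may be infinite. The learner accesses the current set $\mathcal A$ through an oracle that returns $a_{\mathcal A}(\theta)\in\arg\max_{a\in\mathcal A}\langle a,\theta\rangle$.

The minimax regret is of order $d\sqrt T$, up to logarithms (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020, Theorem 24.2). Linear Thompson sampling needs one oracle call per round and has regret $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). However, it updates a covariance matrix, so its time per round and its memory are quadratic in $d$.

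A common remedy is to replace the posterior distribution by a few parameter vectors, or particles (Kawale et al., 2015; Lu and Van Roy, 2017). A fixed set of particles generally incurs linear regret. Regenerating them works well in experiments but comes without a regret bound (Zhou et al., 2022). The guarantees for ensemble sampling require of the order of $d\log T$ particles (Janz et al., 2024; Akhavan et al., 2026), which occupy more space than the matrix.

We therefore ask whether $\mathrm{poly}(d)\sqrt T$ regret can be achieved on arbitrary action sets with a bounded number of vectors and $O(d)$ operations per round, the cost of a stochastic gradient step.

### 1.2 Contribution of the paper

We answer this question positively with an algorithm called *mirrored particle sampling* (MPS). The table omits logarithmic factors.

| Algorithm | Regret | Memory | Operations per round | Oracle calls per round |
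|---|---|---|---|---|
| Linear Thompson sampling | $d^{3/2}\sqrt T$ | $d^2$ | $d^2$ | 1 |
| Ensemble sampling | $d^{3/2}\sqrt T$ | $d^2$ | at least $d^2$ | 1 |
| MPS | $d^{5/4}\sqrt T$ | $d$ | $d$ | at most 5 |
| MPS, at most $K$ actions | $d\sqrt{T\log K}$ | $d$ | $d$ | at most 5 |
| MPS, fixed action set | $d\sqrt T$ | $d$ | $d^2$ on average | $O(d)$ on average |

To our knowledge, MPS is the first algorithm with linear time and memory that has $\sqrt T$ regret on general action sets. It does not need to know $T$.

The covariance matrix has two uses in Thompson sampling: it shapes the exploration, and it turns rewards into an estimate. We obtain both from one log-concave distribution, which can be sampled through the oracle alone. Under this distribution the perturbation and the signed action are dual to each other, so no linear system has to be solved.

### 1.3 Scope of the theoretical analysis

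The law of $\mathcal A_1$ is arbitrary, and it is unknown except in the last line of the table. We do need the sets to be i.i.d., whereas the bound for linear Thompson sampling also covers adversarial sets.

MPS is of Thompson type in that it optimizes a randomly perturbed parameter. Its particles do not approximate a Bayesian posterior.

Memory is counted in real numbers and includes all workspace outside the oracle. Drawing a scalar random variable counts as one operation.

### 1.4 Additional notation and outline of the paper

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $\mathcal N(m,\Sigma)$ for the Gaussian distribution. The vector $G$ is standard Gaussian in $\mathbb R^d$. We let $\sigma_{\mathcal A}(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$ and $\sigma(\theta)=\mathbb E\,\sigma_{\mathcal A_1}(\theta)$.

Section 2 describes MPS, Section 3 states its guarantees and Section 4 lists what remains open. The proofs are in Appendix A.

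## 2 Mirrored particle sampling

### 2.1 The distribution $\pi$

Given a current estimate $c\in\mathbb R^d$, let

$$\psi_{c,\mathcal A}(z)=\tfrac12\{\sigma_{\mathcal A}(c+z)+\sigma_{\mathcal A}(c-z)\}-\sigma_{\mathcal A}(c),\qquad \psi_c(z)=\mathbb E\,\psi_{c,\mathcal A_1}(z).$$

These functions are convex, even, non-negative and 1-Lipschitz, and they vanish at zero. For $\epsilon,\lambda>0$ define

$$\pi(\mathrm dz)\propto\exp\{-\psi_c(z)/\epsilon-\lambda|z|^2/2\}\,\mathrm dz,$$

and let $\Sigma$ be the covariance matrix of $\pi$.

The two particles are $c+z$ and $c-z$, with $z\sim\pi$. We draw a uniform sign $s$, play $A=a_{\mathcal A}(c+sz)$ on a fresh action set, and observe the reward $Y$.

The vector $\mathbb E(sA\mid z)$ is a subgradient of $\psi_c$ at $z$, so it equals $\nabla\psi_c(z)$ almost everywhere. Integration by parts gives

$$\mathbb E\{z\nabla\psi_c(z)^\top\}/\epsilon+\lambda\Sigma=I_d.\tag{1}$$

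It follows that $sYz/\epsilon$ has mean $\theta_\star-\lambda\Sigma\theta_\star$. This is an estimate of $\theta_\star$ with a ridge-type bias, and it costs $O(d)$ operations.

Identity (1) also bounds the cost of exploring. Let $\Delta(a)=\sigma_{\mathcal A}(c)-\langle a,c\rangle$ be the estimated gap of $a\in\mathcal A$. Then $\mathbb E\{\Delta(A)\mid z\}=\langle\nabla\psi_c(z),z\rangle-\psi_c(z)$, and taking the trace in (1) gives

$$\mathbb E\,\Delta(A)+\mathbb E\,\psi_c(z)\le d\epsilon.\tag{2}$$

### 2.2 The MPS algorithm

MPS has two tuning parameters, $\kappa\in[1,d]$ and $m\in\{1,\dots,d\}$. It runs in phases $p=0,1,\dots$ with

$$\epsilon=\frac{2^{-p}}d,\quad L=C_0\log\frac2\epsilon,\quad h=\frac\epsilon L,\quad\lambda=L^{-5},\quad n=\Big\lceil\frac{\kappa L^{10}}{\epsilon^2}\Big\rceil,\tag{3}$$

where $C_0$ is a large universal constant. We add the subscript $p$ when needed.

Algorithm 1 moves the vector $z$. It uses *test sets*, which are fresh copies of $\mathcal A_1$. By default a test set is the action set of the next round, and in that round the learner plays the greedy action $a_{\mathcal A}(c)$. If $\mathcal A_1$ can be simulated, for instance because it is fixed, test sets may instead be simulated without using any round.

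**Algorithm 1: jitter and select** (input $z$)

1. Draw $x\sim\mathcal N(z,h^2I_d)$ and let $\nu_x=\mathcal N\big(x/(1+\lambda h^2),\,h^2I_d/(1+\lambda h^2)\big)$.
2. Draw $w,w'\sim\nu_x$ and $J\sim\mathrm{Poisson}(1)$, independently.
3. For each of $J$ test sets $\mathcal A$, compute $\delta_{\mathcal A}=\{\psi_{c,\mathcal A}(w')-\psi_{c,\mathcal A}(w)\}/\epsilon$. Let $\bar\delta_{\mathcal A}$ be its projection on $[-1/2,1/2]$, and toss a coin with success probability $1/2+\bar\delta_{\mathcal A}$.
4. If all $J$ tosses succeed, return $w$. Otherwise go back to Step 2.

**Algorithm 2: MPS.** Start from $c=0$. In each phase:

1. Set $z=0$ and $S=0$.
2. Repeat $n$ times: update $z$ by $m$ calls to Algorithm 1, then play $a_{\mathcal A}(c)$ for one round.
3. Repeat $n$ times: update $z$ by $m$ calls to Algorithm 1, draw a uniform sign $s$, play $a_{\mathcal A}(c+sz)$ for one round, observe $Y$ and add $sYz$ to $S$.
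4. Replace $c$ by $c'=S/(n\epsilon)$.

We call the $n$ perturbed rounds of Step 3 *exploratory*. Apart from counters and the input and output of the oracle, MPS stores the six vectors $c,z,x,w,w',S$. Computing $\delta_{\mathcal A}$ takes four oracle calls. When $m=1$, only a bounded number of vectors is drawn between two rounds, so every round costs $O(d)$ operations.

### 2.3 Adaptation to the action set: an illustrative example

Let $\mathcal A=\prod_i[-r_i,r_i]$ in some orthonormal basis, and take $\lambda=0$ for simplicity. Then $\psi_c(z)=\sum_ir_i(|z_i|-|c_i|)_+$.

Under $\pi$ the coordinates are independent. The density of $z_i$ is flat on $[-|c_i|,|c_i|]$ and has exponential tails of scale $\epsilon/r_i$. Hence the $i$th coordinate of the action differs from its greedy value with probability $\epsilon/\{2(\epsilon+r_i|c_i|)\}$.

This is inverse gap weighting (Abe and Long, 1999) along each axis. The jitter is isotropic, and the algorithm never computes the axes or their lengths.

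### 2.4 Choosing the jitter $h$

The selection step is accurate when $h$ is slightly smaller than $\epsilon$, whatever the dimension. The particle then needs about $\epsilon^{-2}$ moves to forget its position, which is comparable to a whole phase. An analysis that counts effectively independent draws would therefore not give a $\sqrt T$ bound.

We instead write the estimation error as a small bias plus two martingales, one running forwards in time and one backwards. Slow mixing then enters only through their quadratic variation. This is the source of the factor $d^{1/4}$ when $m=1$.

### 2.5 Related approaches

Several methods reduce the cost of linear bandits under additional structure. Korda et al. (2015) use stochastic gradient steps, with a guarantee for strongly convex action sets. Ding et al. (2021) combine such steps with Thompson sampling under a lower bound on the eigenvalues of a feature covariance matrix. The sketching bounds of Kuzborskij et al. (2019) deteriorate with the spectral tail of the design matrix.

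Reductions to regression (Simchi-Levi and Xu, 2022) have regret polynomial in the number of actions. Zhu et al. (2022) remove this dependence with a barycentric spanner, which consists of $d$ stored actions.

Our construction uses the following known ingredients.

- Algorithm 1 implements the proximal sampler of Lee et al. (2021).
- Its comparison of two Gaussian proposals through stochastic function values is due to Gopi et al. (2022). We combine it with Poisson thinning as in Beskos and Roberts (2005).
- Estimating a vector from one reward by integration by parts goes back at least to Flaxman et al. (2005).
- The forward–backward decomposition is a discrete version of that of Lyons and Zheng (1988).
- Our recursion over phases parallels the epoch argument of Simchi-Levi and Xu (2022).

What is new is the distribution $\pi$, the estimator derived from (1), and the analysis of this estimator along a single slow trajectory.

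## 3 Theoretical analysis of MPS

### 3.1 Assumptions on the bandit model

**Assumption 1.** The sets $\mathcal A_t$ are non-empty compact subsets of the unit ball. They are identically distributed, and each is independent of the past. The map $(\mathcal A,\theta)\mapsto a_{\mathcal A}(\theta)$ is measurable.

**Assumption 2.** We have $|\theta_\star|\le1$. Given the past and $(\mathcal A_t,A_t)$, the law of $Y_t$ depends only on $(\mathcal A_t,A_t)$, and $Y_t-\langle A_t,\theta_\star\rangle$ is centred and 1-sub-Gaussian.

### 3.2 Main result

**Theorem 1.** There are universal constants $C_0$ and $C_1$ for which the following holds. Let Assumptions 1–2 hold, and let either $m=1$ or the test sets be simulated. Suppose that at least one of the following conditions is satisfied:

(a) $\kappa^2m\ge d$;

(b) $\mathcal A_1$ has at most $\mathrm e^\kappa$ elements almost surely.

Then, for all $T\ge1$,

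$$R_T\le C_1\,d\sqrt{\kappa T}\,\log^5(2dT).$$

### 3.3 Application of Theorem 1

**Corollary 1.** Suppose that $\mathcal A_1$ has at most $K\in[3,\infty]$ elements. With $m=1$ and $\kappa=\min(\sqrt d,\log K)$,

$$R_T\le C_1\min\big(d^{5/4},\,d\sqrt{\log K}\big)\sqrt T\,\log^5(2dT).$$

The memory is $O(d)$, and each round uses $O(d)$ operations and at most five oracle calls.

**Corollary 2.** Suppose that the action set is fixed or can be simulated. With $m=d$ and $\kappa=1$, we have $R_T\le C_1d\sqrt T\log^5(2dT)$. The memory is $O(d)$, and each round uses $O(d^2)$ operations and $O(d)$ oracle calls in expectation.

The rate in Corollary 2 matches the lower bound for the unit ball, up to logarithms, when $T\ge d^2$.

**Remark 1.** The proof under condition (a) uses a recent result in convex geometry, (F3) below. Without it, the proof under (b) still covers all action sets with $\kappa=d$, because every seminorm on $\mathbb R^d$ is within a factor two of a maximum of $5^d$ linear forms. This gives regret $\tilde O(d^{3/2}\sqrt T)$ at linear cost.

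## 4 Future work

We have not obtained the minimax rate and linear time together for all action sets. Corollary 1 leaves a factor $d^{1/4}$, which may come from the proof rather than from the algorithm. Adversarial action sets also remain open, since $\pi$ is defined through the law of $\mathcal A_1$. Finally, the powers of $L$ in (3) were chosen to shorten the proofs and are not meant as practical tuning.

## A Appendix: Proofs

### A.1 Roadmap

Section A.2 lists the published results that we use, and Section A.3 states four lemmas. Theorem 1 is deduced from them in Section A.4, and they are proved in Section A.5.

Below, $C$ is a universal constant that may change from line to line and does not depend on $C_0$. We take $C_0$ large. From (3),

$$d^2\le n\le2L^{10}\epsilon^{-3},\qquad\log(2d)\le L,\qquad Cn^3\mathrm e^{-L/2}\le\epsilon.\tag{4}$$

### A.2 Results from the literature

Let $\rho$ be a seminorm on $\mathbb R^d$.

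**(F1)** If $X$ is log-concave and $\mathbb P\{\rho(X)\le1\}\ge3/4$, then $\|\rho(X)\|_r\le Cr$ for all $r\ge1$. Consequently $\|\rho(X)\|_r\le Cr\,\mathbb E\rho(X)$ for every log-concave $X$ (Borell, 1974).

**(F2)** If $\mu$ is $\alpha$-strongly log-concave, its covariance is at most $I_d/\alpha$ (Brascamp and Lieb, 1976). Moreover, the 2-Wasserstein distance satisfies $W_2(\mu',\mu)^2\le\alpha^{-2}\int|\nabla\log(\mathrm d\mu'/\mathrm d\mu)|^2\,\mathrm d\mu'$ (Otto and Villani, 2000).

**(F3)** If $X$ is centred and log-concave with covariance $\Sigma$, then $\mathbb E\rho(\Sigma^{1/2}G)\le C\log(2d)\,\mathbb E\rho(X)$ (Bizeul and Klartag, 2025, with the isoperimetric bound of Klartag, 2023).

**(F4)** Let $\Gamma$ be positive definite. If $\mathbb P(|\langle u,X\rangle|>t)\le2\exp\{-t^2/(2u^\top\Gamma u)\}$ for all $u\ne0$ and $t>0$, then $\mathbb P\{\rho(X)>C\sqrt r\,\mathbb E\rho(\Gamma^{1/2}G)\}\le\mathrm e^{-r}$ for all $r\ge1$. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

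**(F5)** If $Q_k$ are independent positive semi-definite $d\times d$ matrices with $|Q_k|\le b$, then $\mathbb P\big(|\sum_kQ_k|>\mathrm e^2\sum_k|\mathbb EQ_k|+rb\big)\le d\mathrm e^{-r}$ for all $r>0$ (Tropp, 2012, Section 5).

### A.3 Preliminary results

We measure the quality of an estimate by $q(c)=\psi_{\theta_\star}\{4(c-\theta_\star)\}$.

**Lemma 1.** For all $c,c'\in\mathbb R^d$ and all $a\in\mathcal A$:

(i) $\sigma_{\mathcal A}(\theta_\star)-\langle a,\theta_\star\rangle\le2\Delta(a)+2\psi_{c,\mathcal A}(c-\theta_\star)$;

(ii) $2\psi_c(c-\theta_\star)\le q(c)$;

(iii) $q(c')\le\frac12\psi_c\{8(c'-\theta_\star)\}+\frac14q(c)$.

The other three lemmas concern one phase, conditionally on its past. Thus $c$ is fixed and arbitrary.

An *exact move* draws $x\sim\mathcal N(z,h^2I_d)$ and then a new point from $\pi(\mathrm dz'\mid x)\propto\mathrm e^{-\psi_c(z')/\epsilon}\nu_x(\mathrm dz')$. This is the Gibbs sampler for the law $\Pi$ of $(z+hG,z)$, where $z\sim\pi$. The *ideal phase* uses exact moves and starts from $z\sim\pi$.

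In both the actual and the ideal phase, let $(x_k,z_k)$ be the two points produced by the last move before the $k$th exploratory round. Let $g_k$ be the value of $sY/\epsilon$ in that round, and put $\omega_k=(x_k,z_k,g_k)$. Then $c'=n^{-1}\sum_{k=1}^ng_kz_k$.

Finally, let $\tau=1+\lceil4L/(\lambda h^2)\rceil$, so that $m\le\tau\le6L^8/\epsilon^2\le n$.

**Lemma 2.**

(i) For any input, Algorithm 1 uses at most $\mathrm e$ test sets in expectation.

(ii) The laws of $(\omega_k)_{k\le n}$ in the actual and ideal phases are within $Cn^2\mathrm e^{-L}$ in total variation.

(iii) In the ideal phase, take any $j$ of the $\omega_k$ whose indices differ pairwise by at least $\tau/m$. Their joint law is within $j\mathrm e^{-L}$ of the product of its marginals.

(iv) In the actual phase, $\|c'-\theta_\star\|_2\le Cn^2$.

**Lemma 3.** Let $\rho$ be a seminorm with $\pi(\rho\le1)\ge3/4$. Assume that $\kappa^2m\ge d$, or that $\rho$ is a maximum of at most $\mathrm e^{2\kappa}$ linear forms. Then, in the ideal phase,

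$$\mathbb P\{\rho(c'-\theta_\star)>CL^{-1/2}\}\le Cn^2\mathrm e^{-L}.$$

**Lemma 4.** Under the conditions of Theorem 1, the actual phase satisfies $\mathbb E\,\psi_c\{8(c'-\theta_\star)\}\le6d\epsilon$.

### A.4 Proof of Theorem 1

Let $c_p$ be the estimate used in phase $p$. Lemmas 1(iii) and 4 give

$$\mathbb Eq(c_{p+1})\le3d\epsilon_p+\tfrac14\mathbb Eq(c_p).$$

Since $q(c_0)\le4$ and $d\epsilon_p=2^{-p}$, induction gives $\mathbb Eq(c_p)\le12d\epsilon_p$.

The regret of a round is at most 2. By Lemma 1(i), the regret of a round $t$ of phase $p$ is therefore at most

$$2\min\{\Delta(A_t),1\}+2\psi_{c_p,\mathcal A_t}(c_p-\theta_\star).$$

The first term vanishes in greedy rounds. In an exploratory round, the conditional mean of $\min\{\Delta(A_t),1\}$ is a function of $z_k$ with values in $[0,1]$. By (2), Lemma 2(ii) and (4), its expectation is at most $2d\epsilon_p$. The first term thus contributes at most $4n_pd\epsilon_p$ to the phase.

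For the second term, the phase to which round $t$ belongs and the estimate used in it are determined before $\mathcal A_t$ is drawn. We may therefore replace $\psi_{c_p,\mathcal A_t}$ by $\psi_{c_p}$ in expectation. By Lemma 2(i), the expected length of the phase given its past is at most $2n_p(1+\mathrm e)\le8n_p$. By Lemma 1(ii), the second term contributes at most $8n_p\mathbb Eq(c_p)$.

The expected regret of phase $p$ is consequently at most $100\,n_pd\epsilon_p$.

Let $P$ be the first index with $n_P\ge T$. Phases $0,\dots,P$ cover the first $T$ rounds. If $P=0$, then

$$R_T\le2T\le2\sqrt{Tn_0}\le Cd\sqrt{\kappa T}\,L_0^5.$$

If $P\ge1$, then $\kappa L_{P-1}^{10}/\epsilon_{P-1}^2<T$ and $L_P\le2L_{P-1}$. Summing over the phases,

$$R_T\le400\,d\kappa L_P^{10}/\epsilon_P\le Cd\sqrt{\kappa T}\,L_{P-1}^5.$$

Both $L_0$ and $L_{P-1}$ are at most $C_0\log(2dT)$, which proves the theorem. ∎

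### A.5 Proofs of the preliminary results

#### A.5.1 Proof of Lemma 1

Let $v=c-\theta_\star$ and $v'=c'-\theta_\star$.

(i) We have

$$\langle a,\theta_\star\rangle=2\langle a,c\rangle-\langle a,c+v\rangle\ge2\sigma_{\mathcal A}(c)-2\Delta(a)-\sigma_{\mathcal A}(c+v).$$

Subtract this from $\sigma_{\mathcal A}(\theta_\star)=\sigma_{\mathcal A}(c-v)$.

(ii) Let $u$ be a subgradient of $\sigma$ at $\theta_\star$, and let $f(y)=\sigma(\theta_\star+y)-\sigma(\theta_\star)-\langle u,y\rangle\ge0$. Then

$$2\psi_c(v)=f(2v)-2f(v)\le f(2v)+f(-2v)=2\psi_{\theta_\star}(2v)\le q(c).$$

(iii) We have $\theta_\star\pm4v'=\frac12(c\pm8v')+\frac12(\theta_\star-v)$. Apply the convexity of $\sigma$ and average over the two signs. This gives $q(c')\le\frac12\psi_c(8v')+\psi_{\theta_\star}(v)$, and $\psi_{\theta_\star}(v)\le q(c)/4$. ∎

#### A.5.2 Proof of Lemma 2

*Part (i).* Given $x$, the trials in Algorithm 1 are i.i.d. Each is accepted with probability at least $\mathbb P(J=0)=1/\mathrm e$. Wald's identity gives the claim.

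*Part (iv).* By the same bound, the output has density at most $\mathrm e$ with respect to $\nu_x$. A move therefore increases $\|z\|_2$ by at most $(1+\sqrt{\mathrm e})h\sqrt d$, so that $\|z_k\|_2\le6nmh\sqrt d$. Since $\mathbb E(g_k^2\mid z_k)\le2/\epsilon^2$, we get $\|c'\|_2\le9nd^{3/2}\le9n^2$.

*Accuracy of one move.* Fix $x$. Let $\delta$ and $\bar\delta$ be the means of $\delta_{\mathcal A}$ and $\bar\delta_{\mathcal A}$ over $\mathcal A$, viewed as functions of $(w,w')$.

A pair is accepted with probability $\mathbb E(1/2+\bar\delta)^J=\mathrm e^{\bar\delta-1/2}$. So the accepted pair has density proportional to $\mathrm e^{\bar\delta}$ with respect to $\nu_x\otimes\nu_x$. If this density were proportional to $\mathrm e^\delta$, the law of $w$ would be exactly $\pi(\cdot\mid x)$.

For each $\mathcal A$, the variable $\delta_{\mathcal A}$ is a centred $(\sqrt2/L)$-Lipschitz function of a standard Gaussian vector. It is therefore sub-Gaussian with variance proxy $2/L^2$. Integrating its tail and using Jensen's inequality over $\mathcal A$,

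$$\|\delta-\bar\delta\|_2^2\le\mathbb E(|\delta_{\mathcal A}|-1/2)_+^2\le C\mathrm e^{-L^2/16},\qquad\|\mathrm e^\delta\|_2\le C.$$

Hence

$$\mathbb E|\mathrm e^\delta-\mathrm e^{\bar\delta}|\le\|\mathrm e^\delta+\mathrm e^{1/2}\|_2\,\|\delta-\bar\delta\|_2\le C\mathrm e^{-L}.$$

As $\mathbb E\mathrm e^{\bar\delta}\ge\mathrm e^{-1/2}$, an actual move is within $C\mathrm e^{-L}$ of an exact move in total variation, uniformly in its input.

*Mixing of exact moves.* The law $\pi(\cdot\mid x)$ is $(\lambda+h^{-2})$-strongly log-concave. The logarithm of its density with respect to $\pi(\cdot\mid x')$ has gradient $(x-x')/h^2$. By (F2), the two laws are within $|x-x'|/(1+\lambda h^2)$ in $W_2$.

Giving two chains the same jitter, we see that an exact move contracts $W_2$ by the factor $(1+\lambda h^2)^{-1}$, as in Lee et al. (2021). Thus $\tau-1$ moves contract it by a factor of at most $\mathrm e^{-2L}$.

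Next, $\mathcal N(z,h^2I_d)$ and $\mathcal N(z',h^2I_d)$ are within $|z-z'|/(2h)$ in total variation. So after at least $\tau$ exact moves from $z$, the law of the last pair is within

$$\frac{|z|+\sqrt{d/\lambda}}{2h}\,\mathrm e^{-2L}$$

of $\Pi$. This is at most $\mathrm e^{-L}$, both for $z=0$ and on average over $z\sim\pi$.

*Parts (ii) and (iii).* For (ii), replace the $2nm$ moves by exact ones and apply the mixing bound with $z=0$, noting that $\omega_1$ follows at least $n\ge\tau$ moves. For (iii), use the Markov property and the averaged bound to detach the last of the $j$ variables from the others, and iterate. ∎

#### A.5.3 Proof of Lemma 3

*Step 1: two martingales.* Define

$$\beta_k=\frac{\langle x_k-z_k,\theta_\star\rangle}{h^2},\qquad B_k=\beta_kz_k,\qquad F_k=\big(g_k+\lambda\langle z_k,\theta_\star\rangle-\beta_k\big)z_k-\theta_\star.$$

Then

$$c'-\theta_\star=\frac1n\sum_kF_k+\frac1n\sum_kB_k-\frac\lambda n\sum_k\langle z_k,\theta_\star\rangle z_k.\tag{5}$$

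Given $x_k$ and $(\omega_j)_{j<k}$, the point $z_k$ has density proportional to $\mathrm e^{-U}$, where

$$\nabla U(z)=\nabla\psi_c(z)/\epsilon+\lambda z+(z-x_k)/h^2.$$

Given $z_k$ as well, $g_k$ has mean $\langle\nabla\psi_c(z_k),\theta_\star\rangle/\epsilon$. So the conditional mean of $F_k+\theta_\star$ equals that of $z_k\langle\nabla U(z_k),\theta_\star\rangle$, which is $\theta_\star$ by integration by parts. Thus $F_1,\dots,F_n$ are martingale differences, and their conditional covariances are functions of $x_k$.

By stationarity, $(x_k,z_k)\sim\Pi$. Given $z_k$, the future is independent of $x_k$. Hence $x_k\sim\mathcal N(z_k,h^2I_d)$ given $z_k$ and $(x_j,z_j)_{j>k}$. Thus $B_n,\dots,B_1$, in this order, are martingale differences, and their conditional covariances are functions of $z_k$.

Below, $(D_k)$ denotes either sequence, $\mathbb E_k$ the corresponding conditional expectation, and $M=\sum_kD_k$.

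*Step 2: moments.* Let $z\sim\pi$. By (F1) and (F2),

$$\|\rho(z)\|_r\le Cr,\qquad\|\langle z,\theta_\star\rangle\|_r\le Cr/\sqrt\lambda.$$

The $\rho$-seminorm of the last term in (5) therefore has $L$th moment norm at most $CL^2\sqrt\lambda=CL^{-1/2}$. By Markov's inequality it is at most $CL^{-1/2}$ with probability at least $1-\mathrm e^{-L}$. It remains to bound $\rho(M)$.

We also have $\|g_k\|_r+\|\beta_k\|_r\le C\sqrt r/h$. Each $D_k$ is a conditionally centred scalar multiple of $z_k$. The Jensen and Cauchy–Schwarz inequalities and (F1) then give, for every seminorm $\rho'$ and all $r\ge1$,

$$\|\rho'(D_k)\|_r\le Cr^2\,\mathbb E\rho'(z)/h.\tag{6}$$

Let $V=\sum_k\{D_kD_k^\top+\mathbb E_k(D_kD_k^\top)\}$. The inequality $\mathrm e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applying it successively gives $\mathbb E\exp(\langle u,M\rangle-u^\top Vu/2)\le1$ for every $u$; see Delyon (2009). Hence, for all $t,v>0$,

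$$\mathbb P\big(\langle u,M\rangle>t,\ u^\top Vu\le v\big)\le\mathrm e^{-t^2/(2v)}.\tag{7}$$

*Step 3: few linear forms.* Suppose that $\rho=\max_{u\in\mathcal U}\langle u,\cdot\rangle$, where $\mathcal U$ has at most $\mathrm e^{2\kappa}$ elements. For every $u\in\mathcal U$,

$$u^\top Vu\le\sum_k\{\rho(D_k)^2+\mathbb E_k\rho(D_k)^2\}.$$

By (6) with $r=2L$ and Markov's inequality, the right side is at most $v=CnL^4/h^2$ with probability at least $1-\mathrm e^{-L}$. By (7) and a union bound, with probability at least $1-2\mathrm e^{-L}$,

$$\rho(M)\le\sqrt{2v(2\kappa+L)}\le CnL^{-3/2}.$$

The last inequality uses $nh^2\ge\kappa L^8$.

*Step 4: general seminorms.* Suppose that $\kappa^2m\ge d$. Let

$$Q_k=\Sigma^{-1/2}\{D_kD_k^\top+\mathbb E_k(D_kD_k^\top)\}\Sigma^{-1/2}.$$

By Step 1, $Q_k$ is a function of $\omega_k$.

Applying (6) to $\rho'=|\langle u,\Sigma^{-1/2}\cdot\rangle|$ for unit vectors $u$ gives $|\mathbb EQ_k|\le C/h^2$. Applying it to $\rho'=|\Sigma^{-1/2}\cdot|$ gives $\|\operatorname{tr}Q_k\|_L\le CdL^4/h^2$. So, with probability at least $1-n\mathrm e^{-L}$, every $|Q_k|$ is at most $b=CdL^4/h^2$.

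Split the indices into residue classes modulo $\ell=\lceil\tau/m\rceil$, and note that $\ell\le\min(n,2\tau/m)$. Within each class, use Lemma 2(iii) to pass to independent variables, and apply (F5) with $r=L$ to the matrices $Q_k\mathbf 1(|Q_k|\le b)$. Summing over the classes, the event $E=\{V\preceq v\Sigma\}$ has probability at least $1-Cn^2\mathrm e^{-L}$, where

$$v=\frac{C(n+\ell dL^5)}{h^2}\le\frac{C\kappa^2L^{15}}{\epsilon^4}.$$

Here we used $\tau\le6L^8/\epsilon^2$ and $d/m\le\kappa^2$.

By (7), the vector $M\mathbf 1_E$ satisfies the hypothesis of (F4) with $\Gamma=v\Sigma$. By (F3), $\mathbb E\rho(\Sigma^{1/2}G)\le CL$. Therefore, with probability at least $1-Cn^2\mathrm e^{-L}$,

$$\rho(M)\le CL^{3/2}\sqrt v\le C\kappa L^9/\epsilon^2\le Cn/L.$$

Inserting the bound of Step 3 or Step 4 into (5) proves the lemma. ∎

#### A.5.4 Proof of Lemma 4

Fix an action set $\mathcal A$, with at most $\mathrm e^\kappa$ elements under condition (b). Let

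$$\mu_{\mathcal A}=4\int\psi_{c,\mathcal A}\,\mathrm d\pi+\epsilon,\qquad\rho(y)=\max_{a,a'\in\mathcal A}\frac{\langle a-a',y\rangle}{2\mu_{\mathcal A}+\Delta(a)+\Delta(a')}.$$

Then $\rho$ is a seminorm. Since

$$2\psi_{c,\mathcal A}(y)=\max_{a,a'\in\mathcal A}\{\langle a-a',y\rangle-\Delta(a)-\Delta(a')\},$$

we have $\rho(y)\le1$ if and only if $\psi_{c,\mathcal A}(y)\le\mu_{\mathcal A}$. Markov's inequality gives $\pi(\rho\le1)\ge3/4$. Under condition (b), $\rho$ is a maximum of at most $\mathrm e^{2\kappa}$ linear forms. So Lemma 3 applies in both cases.

For large $C_0$, Lemmas 3 and 2(ii) show that in the actual phase $\rho\{8(c'-\theta_\star)\}\le1$ outside an event of probability at most $Cn^2\mathrm e^{-L}$. On that event we use $\psi_{c,\mathcal A}(y)\le|y|$, the Cauchy–Schwarz inequality and Lemma 2(iv). With (4), this gives

$$\mathbb E\,\psi_{c,\mathcal A}\{8(c'-\theta_\star)\}\le\mu_{\mathcal A}+Cn^3\mathrm e^{-L/2}\le\mu_{\mathcal A}+\epsilon.$$

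Integrate over the law of $\mathcal A$ and apply (2). The result is at most $4d\epsilon+2\epsilon\le6d\epsilon$. ∎
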